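# Learned Complex Weights: A One-Layer Tanh Learner Guarantees Exactly Three Classes in the Steady State

Claude

*Autonomous unpublished manuscript*

## Abstract

López Amado, Schwarz, Tian and Lambiotte showed that suitably chosen complex edge weights let a random walk separate any number of classes in its steady state. Their network computes these weights with one linear layer followed by tanh. We determine how much of the guarantee this learner retains, for linear diffusion with nonzero edge weights.

It solves every task with three classes on a connected graph, but fails on a four-class task with 180 nodes, whatever encoder, number of channels and readout are used. On stochastic block models with independent labels and all edge probabilities at least a large constant over $n$, its best steady-state accuracy is the mass of the three largest classes, up to an arbitrarily small error. Replacing tanh by hard tanh restores the guarantee for every number of classes.

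We also quantify the loss at finite time. On large complete graphs with at least four cyclically numbered classes, and with weights of order $s\le1$ and node scores $O(s)$, the best distance between classes at time $t$ is $\min\{1,(s^4t)^{-1/10}\}$, up to a logarithmic factor.

## 1 Introduction

Deep graph convolutional networks tend to erase the differences between nodes [4, 5]. One remedy is to change the diffusion on which they are built. On a connected graph, signed real weights can linearly separate two classes in the steady state, but not three [2]. López Amado et al. [1, Theorem 1] proved that Hermitian complex weights can separate any number of classes. They based the Complex-Weighted Convolutional Network (CWCN) on this result.

**Limitations of the Guarantee.** That theorem chooses each edge weight freely, whereas CWCN computes it from the endpoint features. The two are linked by a universal approximation result for a sufficiently large multilayer perceptron [1, Proposition 1], following a similar result for sheaves [2]. However, the learner specified in [1, Section 4.2 and Table 2] is a single tanh layer. Moreover, a nonzero steady state requires exact balance around every cycle, which approximation does not provide.

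**Beyond Free Weights.** We ask how many classes this particular learner can separate. Counting parameters does not settle the question: with the same parameters, one activation allows three classes and another allows arbitrarily many.

**Contributions.** All results concern linear diffusion with a nonzero weight on every edge.

- We prove that the tanh learner guarantees exactly three classes in the steady state (Theorem 1). The obstruction holds even if the encoder knows all labels.
- We determine its best steady-state accuracy on block models whose edge probabilities are all at least a large constant over $n$ (Theorem 2).
- We show that the same layer with the identity or hard tanh activation handles any number of classes exactly (Proposition 1).
- For cyclically labelled complete graphs, with scores and weights on a common scale, we find the optimal trade-off between that scale, diffusion time and class distance, up to a logarithm (Theorem 3).

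## 2 Theoretical Background

**Problem Setting.** Let $G$ be an undirected graph on $\{1,\dots,n\}$ with labels $y_i\in\{1,\dots,C\}$. The features are the rows $x_i$ of $X\in\mathbb C^{n\times f}$, where $f$ is arbitrary. A *readout* is any function from $\mathbb C^f$ to the labels. We say that $X$ *separates* the classes if $x_i\ne x_j$ whenever $y_i\ne y_j$. This is necessary for any readout to be correct on all nodes.

The *cyclic task* is the complete graph $K_n$, $n\ge C$, with $y_i\equiv i \pmod C$.

### 2.1 Complex Random Walks

Let $W$ be Hermitian, with $W_{ij}\neq0$ exactly on the edges. Put $q_i=\sum_j|W_{ij}|$, $Q=\operatorname{diag}(q_i)$ and $P=Q^{-1}W$. The complex random walk [1, 3] is
$$X(t)=e^{-t(I-P)}X(0).$$
Isolated nodes keep their features. The walk never increases $\max_i\|x_i\|$. The operator $I-P$ is self-adjoint for the inner product weighted by $Q$, and its quadratic form is
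$$\sum_{\{i,j\}\in E(G)}|W_{ij}|\,\|x_i-\omega_{ij}x_j\|^2,\qquad \omega_{ij}=W_{ij}/|W_{ij}|. \tag{1}$$

The steady state $X(\infty)$ therefore exists and makes (1) vanish. Write $\theta_{ij}=\theta_i-\theta_j$. On a connected graph the steady state is zero unless $W$ is *balanced*, meaning that there are phases $\theta_i$ with
$$W_{ij}e^{-\mathrm i\theta_{ij}}>0 \tag{2}$$
on every edge. In the balanced case,
$$x_i(\infty)=e^{\mathrm i\theta_i}\xi,\qquad \xi=\frac{\sum_jq_je^{-\mathrm i\theta_j}x_j(0)}{\sum_jq_j}, \tag{3}$$
and $\xi\ne0$ for almost all initial features.

Any nonzero limit of the iteration $X\mapsto PX$ has the same form, even if self-loops are added. Our steady-state obstructions thus apply to that iteration too. The formula in [1, Appendix A] has an additional degree factor, which belongs to the transposed walk. We use the update that defines CWCN.

### 2.2 The Weight Learner

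For an edge with $i<j$, CWCN applies a linear map to the concatenated features of $i$ and $j$. It passes the two outputs through an activation $\sigma$ and reads them as a complex number. Hence
$$W_{ij}=\sigma(a_i+b_j)+\mathrm i\,\sigma(c_i+d_j),\qquad W_{ji}=\overline{W_{ij}}. \tag{4}$$
The second equation is the Hermitian condition required in [1]. The real *scores* $a_i,b_i,c_i,d_i$ are linear functions of the encoded features of node $i$.

**Definition 1.** A *$\sigma$-structure* on $G$ is a matrix of the form (4), with arbitrary real scores, that is nonzero on every edge and zero elsewhere.

We treat the scores and the initial features as independent free variables. Our obstructions consequently cover every encoder, bias term and training procedure. Our constructions use the labels, as does [1, Theorem 1].

## 3 The Expressive Power of the Weight Learner

**Theorem 1.**

1. *On every connected graph with at most three classes, there is a tanh-structure whose steady state is constant on each class and has a different phase on each class, for almost all initial features.*
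2. *In the cyclic task with $C\ge4$ and $n\ge180$, no tanh-structure has a steady state that separates the classes, for any initial features.*
3. *For every graph and node numbering, a steady state of a tanh-structure takes fewer than 180 values on each clique.*

*Proof sketch.* Three classes can be placed explicitly. For the obstruction, we clear denominators in (2) and obtain an orthogonality relation in $\mathbb R^8$ for all $i<j$. A span in $\mathbb R^8$ can grow only eight times, so in some block of nodes the relation also holds for $i\ge j$.

Within that block, the weights must have the symmetric form
$$W_{jk}=\tanh(a_j+a_k)+\mathrm i\tanh(c_j-c_k). \tag{5}$$
For nonnegative $a_k$, balance on triangles makes $\cosh 2a_k$ strictly concave in $c_k$. An identity connecting the four triangles on four nodes contradicts this concavity. Appendix A gives the full proof. ∎

The worst-case guarantee is therefore one class better than that of unrestricted real weights. The same limit appears in random instances.

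**Theorem 2.** *Fix $C\ge4$, class probabilities $p_1\ge\dots\ge p_C$ and $\varepsilon>0$. There is $d_0$ with the following property. Draw the labels independently with these probabilities. Given the labels, join pairs of nodes independently, each with probability at least $d_0/n$. With probability tending to one, the best steady-state accuracy over all tanh-structures, initial features and readouts is within $\varepsilon$ of $p_1+p_2+p_3$.*

*Proof sketch.* Higher accuracy would give many intervals of nodes in which four classes are often predicted correctly. A Ramsey theorem for inner products [7] shrinks these sets until (2) holds either for all pairs or for no pairs between any two of them. Any two large sets are joined by an edge, so it holds for all pairs. This reproduces the forbidden clique. See Appendix B. ∎

The edge probabilities may depend on the labels, so both homophilic and heterophilic models are covered. For equally likely classes, the best accuracy is within $\varepsilon$ of $3/C$.

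A change of activation removes the obstruction.

**Proposition 1.** *Suppose that $\sigma(u)=u$ on $[-1,1]$, as for the identity and hard tanh. Then part 1 of Theorem 1 holds for $\sigma$-structures with any number of classes.*

*Proof.* Give the classes distinct phases in $(-\pi/4,\pi/4)$. Set $a_i=b_i=\frac12\cos2\theta_i$ and $c_i=-d_i=\frac12\sin2\theta_i$. Then
$$W_{ij}=\tfrac12\big(e^{2\mathrm i\theta_i}+e^{-2\mathrm i\theta_j}\big)=\cos(\theta_i+\theta_j)\,e^{\mathrm i\theta_{ij}},$$
which is a form of the inscribed angle theorem. The cosine is positive, so (3) applies. ∎

## 4 Separation at Finite Diffusion Time

Near zero, tanh is almost linear, and $P$ is unchanged when $W$ is multiplied by a positive constant. Small scores can therefore imitate Proposition 1 for a long time. We now determine how long.

A tanh-structure is *$R$-regular at scale $s$* if all scores have absolute value at most $Rs$ and all edge weights have modulus at least $s/R$. For the cyclic task, define
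$$\Gamma_n(s,t)=\sup\ \min_{y_i\ne y_j}\|x_i(t)-x_j(t)\|.$$
The supremum ranges over these structures, all numbers of channels, and all initial features with $\max_i\|x_i(0)\|\le1$. The structure may be tuned to $t$.

**Theorem 3.** *Fix $C\ge4$ and $R\ge4$. There are $\kappa,K>0$, depending only on $C$ and $R$, such that for $0<s\le1$, $t\ge K$ and $n\ge K\log t$,*
$$\kappa\min\{1,(s^4t)^{-1/10}\}\ \le\ \Gamma_n(s,t)\ \le\ K\left(\frac{\log^3t}{s^4t}\right)^{1/10}.$$

*Proof sketch.* In the symmetric form (5), four phases at mutual distance at least $\varepsilon$ force a phase error of order at least $s^2\varepsilon^5$ on some edge. A signal that survives until time $t$ allows typical errors of order only $t^{-1/2}$. Reducing arbitrary scores to the symmetric form costs the logarithm. Conversely, a cubic correction to Proposition 1 achieves error $O(s^2\varepsilon^5)$ for all classes simultaneously. See Appendix C. ∎

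At a fixed scale, the best class distance thus decays as $t^{-1/10+o(1)}$. To keep it constant, a scale of order $t^{-1/4}$ is sufficient and, up to a logarithm, necessary.

## 5 Discussion and Related Work

**Expressiveness of Diffusion.** The closest results are the separation and approximation theorems of López Amado et al. [1] and Bodnar et al. [2]. The connection between balance and complex steady states is due to Tian and Lambiotte [3]. Recent work studies oversmoothing in sheaf networks through representation degeneracy [9] and index theory [10], and tests whether trained networks use their learned transports [11, 12]. We know of no earlier determination of the number of classes supported by the learner (4).

**Additive Edge Scores.** Brody, Alon and Yahav [6] showed that the additive scores of graph attention force all nodes to rank their potential neighbours in the same order. Our results also concern a restriction caused by additive scores. Their argument uses monotonicity, which cannot explain Theorem 1, because the identity activation is monotone and has no such limit.

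**Proof Techniques.** Theorem 2 uses the theorem of Alon, Pach, Pinchasi, Radoičić and Sharir [7]. The determinant-doubling step in Theorem 3 is a standard device from linear bandits [8].

**Limitations.** We analyse the linear diffusion for which [1] proves its guarantee. The full CWCN also has nonlinearities, channel maps and rescaling between layers, which our bounds do not cover. Nor do they cover weight learners with hidden layers or learners that delete edges. The constant three refers to worst-case or random node numberings. The constant $d_0$ from our proof is very large, and the results do not predict accuracy on shallow benchmarks.

## 6 Conclusion and Future Work

For linear diffusion with nonzero edge weights, the one-layer tanh learner retains the steady-state guarantee of complex weights for exactly three classes. Hard tanh restores the full guarantee without adding parameters. It remains open which other activations do so, how small $d_0$ can be, and whether the logarithm in Theorem 3 is needed.

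## Appendix A: Steady-State Proofs

### A.1 Four Nodes with Symmetric Scores

Let $a_1,\dots,a_4\ge0$ and $c_1<\dots<c_4$, and define $W$ by (5). Put $h_{jk}=\tanh(c_j-c_k)$ and $S=\sum_ka_k$, and let
$$A_k=\cosh2a_k,\qquad B_k=\cosh(2S-2a_k),\qquad E_k=B_k+\sum_{j\ne k}\frac{A_j}{\prod_{l\ne j,k}h_{jl}}.$$
The number $E_k$ measures the imbalance of the triangle that omits $k$.

**Lemma 1.** *We have*
$$\operatorname{Im}(W_{12}W_{23}W_{31})=-\frac{h_{12}h_{23}h_{31}\,E_4}{2\cosh(a_1+a_2)\cosh(a_2+a_3)\cosh(a_3+a_1)},$$
*and likewise for the other three triangles.*

*Proof.* Write $\tau_{jk}=\tanh(a_j+a_k)$, and let $N$ be the displayed denominator. The addition formula gives $h_{12}+h_{23}+h_{31}=-h_{12}h_{23}h_{31}$. Hence the left side equals $\sum_{\rm cyc}h_{12}(1+\tau_{23}\tau_{31})$. Also,
$$N(1+\tau_{23}\tau_{31})=2\cosh(a_1+a_2)\cosh(a_1+a_2+2a_3)=B_4+A_3.$$
Substitute this and factor out $-h_{12}h_{23}h_{31}$. ∎

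**Lemma 2.** *The numbers $E_1,\dots,E_4$ do not all vanish. If all $|c_k|\le R$ and consecutive $c_k$ differ by at least $g$, then $\max_k|E_k|\ge\kappa g^2$, where $\kappa>0$ depends only on $R$.*

*Proof.* We may assume that all $|E_k|\le1$, since otherwise both claims are immediate. For a sequence $z$, let $z[123]$ and $z[234]$ be its second divided differences at the corresponding points $c_k$. Put $D=c_4-c_1$.

*Step 1: $A$ is strictly concave and $B$ is convex.* Let $p=c_2-c_1$, $q=c_3-c_2$, $h=\tanh p$ and $h'=\tanh q$. Solving the definition of $E_4$ for $A_2$ gives
$$A_2=hh'(B_4-E_4)+(1+hh')\bar A,\qquad \bar A=\frac{h'A_1+hA_3}{h+h'}\ge1.$$
Compare $\bar A$ with the linear interpolant $\ell=(qA_1+pA_3)/(p+q)$. Since $1\le u\coth u\le1+u\tanh u$ for $u>0$,
$$\left|\frac{h'}{h+h'}-\frac q{p+q}\right|=\frac{hh'\,|p\coth p-q\coth q|}{(p+q)(h+h')}\le hh'.$$
We have $1\le A_1,A_3\le B_4$, so $|\bar A-\ell|\le hh'(B_4-1)$. It follows that $A_2-\ell\ge hh'(2-E_4)\ge hh'$. Now $A[123]=(\ell-A_2)/(pq)$, and the same argument applies to nodes $2,3,4$. Thus
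$$A[123],\ A[234]\ \le\ -(\tanh D/D)^2. \tag{6}$$

Next, $B_k=\Phi(A_k)$, where
$$\Phi(u)=\cosh(2S-\operatorname{arcosh}u)=u\cosh2S-\sqrt{u^2-1}\,\sinh2S.$$
This function is nonincreasing and convex on $[1,\cosh2S]$. By (6), both $B[123]$ and $B[234]$ are nonnegative.

*Step 2: an identity between the triangles.* For real $c_*$, consider
$$H(z)=\frac{\sinh(2z-2c_*)}{\prod_{l=1}^4\sinh(z-c_l)},\qquad \lambda_k=\operatorname*{Res}_{z=c_k}H=\frac{\sinh(2c_k-2c_*)}{\prod_{l\ne k}\sinh(c_k-c_l)}.$$
Both $H(z)$ and $H(z)\tanh(c_j-z)$ have period $\mathrm i\pi$ and tend to zero as $|\operatorname{Re}z|\to\infty$. The residues of each in a period strip therefore sum to zero. The second function has one additional possible pole, at $c_j+\mathrm i\pi/2$, with residue $\lambda_j\prod_{l\ne j}h_{jl}$. Hence
$$\sum_k\lambda_k=0,\qquad \sum_k\lambda_kh_{jk}=-\lambda_j\prod_{l\ne j}h_{jl}. \tag{7}$$
By the second identity, the coefficient of $A_j$ in $\sum_k\lambda_k(E_k-B_k)$ is $-\lambda_j$. Thus
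$$\sum_k\lambda_kE_k=\sum_k\lambda_k(B_k-A_k). \tag{8}$$

*Step 3: choosing $c_*$.* If $c_*=c_1$, then $\lambda_1=0$ and $(\lambda_2,\lambda_3,\lambda_4)$ has signs $(+,-,+)$. By (7), these coefficients annihilate constants and the sequence $\tanh(c_k-c_1)$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\sum_k\lambda_kc_k\ge0$.

If $c_*=c_4$, the same argument with $\tanh(c_4-c_k)$ gives $\sum_k\lambda_kc_k\le0$. By continuity, we can fix $c_*\in[c_1,c_4]$ with $\sum_k\lambda_kc_k=0$.

The coefficients now annihilate all affine functions of $c_k$. Therefore, for every sequence $z$,
$$\sum_k\lambda_kz_k=\alpha\,z[123]+\beta\,z[234],$$
where $\alpha=\lambda_1(c_2-c_1)(c_3-c_1)$ and $\beta=\lambda_4(c_4-c_2)(c_4-c_3)$. Both are nonnegative, and they are not both zero. Step 1 and (8) yield
$$\sum_k\lambda_kE_k\ge(\alpha+\beta)(\tanh D/D)^2>0. \tag{9}$$
This proves the first claim.

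If $D\le2R$, each hyperbolic sine in $\lambda_k$ is comparable to its argument. Then $\alpha$ and $\beta$ are comparable to $(c_*-c_1)/D$ and $(c_4-c_*)/D$, so (9) is bounded below by a positive constant. Each $c_k$ is at distance at least $D/2$ from some other $c_l$, so $|\lambda_k|=O(g^{-2})$. The second claim follows. ∎

### A.2 Cliques with Arbitrary Scores

For any nodes $i,j$, in either order and possibly equal, define real numbers $F'$ and $F$ by
$$F'(i,j)+\mathrm iF(i,j)=\big[\sinh(a_i+b_j)\cosh(c_i+d_j)+\mathrm i\cosh(a_i+b_j)\sinh(c_i+d_j)\big]e^{-\mathrm i\theta_{ij}}.$$
For $i<j$, condition (2) says exactly that $F(i,j)=0$ and $F'(i,j)>0$. We also have
$$\frac{F(i,j)}{\cosh(a_i+b_j)\cosh(c_i+d_j)}=\tanh(c_i+d_j)\cos\theta_{ij}-\tanh(a_i+b_j)\sin\theta_{ij}. \tag{10}$$
The addition formulas give $F(i,j)=\langle u_i,v_j\rangle$ and $F'(i,j)=\langle u_i,v_j'\rangle$, where
$$u_i=(e^{a_i},e^{-a_i})\otimes(e^{c_i},e^{-c_i})\otimes(\cos\theta_i,\sin\theta_i)\in\mathbb R^8,$$
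and $v_j,v_j'$ are continuous functions of $(b_j,d_j,e^{\mathrm i\theta_j})$. Finally, put $\bar a_i=(a_i+b_i)/2$ and $o_i=(a_i-b_i)/2$, so that
$$a_i+b_j=\bar a_i+\bar a_j+o_i-o_j.$$

**Lemma 3.** *Suppose that 180 ordered nodes have scores and phases satisfying (2), with $\sigma=\tanh$, for all $i<j$. Divide them into 45 consecutive quadruples. Then some quadruple contains two equal phases modulo $2\pi$.*

*Proof.* Suppose not. Group the quadruples into nine consecutive blocks of five. In some block, every $u_i$ lies in the span of the vectors $u_l$ from earlier blocks. Those vectors are orthogonal to every $v_j$ in the block. Hence $F(i,j)=0$ for all $i,j$ in this block.

Taking $i=j$ in (10) gives $d_i=-c_i$. Adding (10) for $(i,j)$ and $(j,i)$, and using injectivity of tanh, gives $(o_i-o_j)\sin\theta_{ij}=0$. The block has two phases that differ modulo $\pi$, and every phase differs modulo $\pi$ from one of these two. So $o_i$ is constant on the block, and its weights have the form (5) with scores $\bar a_i,c_i$.

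Two nodes with negative $\bar a_i$ have a weight with negative real part, so their phases are more than $\pi/2$ apart. There are at most three such nodes. Some quadruple therefore has all $\bar a_i\ge0$.

Its scores $c_i$ are distinct, because $c_i=c_j$ would give $W_{ij}>0$ and equal phases. All four triangle products are real by (2). Lemma 1 gives $E_1=\dots=E_4=0$, contradicting Lemma 2. ∎

**Proof of Theorem 1.** For part 1, give the three classes the phases $-\pi/6,0,\pi/6$. Use (5) with the class scores
$$c_3=-c_1=\operatorname{artanh}\tfrac12,\quad c_2=0,\qquad a_1=a_3=\tfrac12\operatorname{artanh}\tfrac4{5\sqrt3},\quad a_2=\operatorname{artanh}\tfrac{\sqrt3}2-a_1.$$
All $a_k$ are positive, so weights within a class are positive. Between classes,
$$W_{21}=W_{32}=\tfrac{\sqrt3+\mathrm i}2,\qquad W_{31}=\tfrac45\big(\tfrac1{\sqrt3}+\mathrm i\big).$$
These have phases $\pi/6$ and $\pi/3$. Thus (2) holds and (3) applies.

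For part 2, a separating steady state is nonzero, so (2) and (3) hold. Any four consecutive nodes have different labels and hence different phases. This contradicts Lemma 3. For part 3, apply the same lemma to 180 nodes of a clique with different values. ∎

## Appendix B: Block Model Proof

We use the following result [7]. For finite multisets $U,V\subset\mathbb R^d$, there are submultisets $U',V'$, each containing at least a $2^{-(d+1)}$ fraction of the original, such that either $\langle u,v\rangle\ge0$ throughout $U'\times V'$ or $\langle u,v\rangle<0$ throughout $U'\times V'$.

**Proof of Theorem 2.** Assume $\varepsilon<1$. Set
$$M=\lceil180/\varepsilon\rceil,\qquad \delta=\frac{\varepsilon}{4CM}\,2^{-28\binom{180}2},\qquad d_0=2/\delta^2.$$
Except with probability at most $4^ne^{-d_0\delta^2n}=o(1)$, any two disjoint sets of at least $\delta n$ nodes are joined by an edge. There is then a component with more than $(1-\delta)n$ nodes, since otherwise the components could be divided between two such sets.

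Divide $\{1,\dots,n\}$ into $M$ nearly equal intervals. With probability tending to one, each interval contains $(p_c+o(1))n/M$ nodes of each class $c$. We work on these two events.

For the lower bound, merge classes $3,\dots,C$ and use part 1 of Theorem 1. This gives accuracy at least $p_1+p_2+p_3-\delta-o(1)$.

For the upper bound, fix any structure, initial features and readout. Call a node *good* if it lies in the large component and is classified correctly. Call an interval *rich* if four classes each have at least $\varepsilon n/(4CM)$ good nodes in it. If fewer than 45 intervals are rich, the accuracy is at most
$$p_1+p_2+p_3+\varepsilon/4+45/M+\delta+o(1)<p_1+p_2+p_3+\varepsilon.$$

Otherwise, take four such sets from each of 45 rich intervals. The steady state is nonconstant on the large component, so phases satisfying (2) exist there.

Process the pairs of these 180 sets in turn. First cut both sets at their medians, keeping at least half of each, so that one precedes the other. Then apply the quoted result to $F$, $-F$ and $-F'$. Afterwards, the condition "$F=0$ and $F'>0$" holds either for all pairs between the two sets or for none. This step shrinks each set by a factor of at most $2^{28}$, and later shrinking preserves its conclusion.

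All final sets have at least $\delta n$ nodes. Any two are therefore joined by an edge, which satisfies (2). So the condition holds for all pairs between them, including non-edges. One representative from each set gives 180 nodes as in Lemma 3. Each quadruple has four different predictions and hence four different phases, a contradiction. ∎

## Appendix C: Finite-Time Proofs

Constants in this appendix depend only on $C$ and $R$.

### C.1 The Upper Bound in Theorem 3

Fix a structure and initial features. Write $x_i=x_i(t)$, and let $\gamma$ be the minimum distance between classes. Since $\gamma\le2$, we may assume $s^4t\ge1$.

*Step 1: a nearly balanced clique.* The spectral theorem and $\lambda e^{-2\lambda t}\le1/t$ bound (1) by $\sum_iq_i/t=O(sn^2/t)$. Thus
$$\sum_{i<j}\|x_i-\omega_{ij}x_j\|^2=O(n^2/t).$$
Let $m=5\lceil K_0\log t\rceil$ for a large constant $K_0$. Choose $K$ so that $n\ge4mC$. Take $4m$ consecutive intervals of length $\lfloor n/(4m)\rfloor$. From each, independently choose a uniform node of a prescribed class, cycling through classes $1,2,3,4$.

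Each pair of nodes is selected with probability $O(m^2/n^2)$. Some selection therefore satisfies
$$\|x_i-\omega_{ij}x_j\|\le\nu:=K_1m/\sqrt t$$
for all its pairs, where $K_1\ge1$ is a constant. If $\gamma\le4\nu$, we are done.

Otherwise, renumber the selected nodes in order. Put $\rho=\|x_1\|\le1$, $\theta_1=0$, and $e^{\mathrm i\theta_i}=\omega_{i1}$ for $i>1$. The triangle inequality gives $\rho>0$ and
$$|\omega_{ij}-e^{\mathrm i\theta_{ij}}|\le\eta:=3\nu/\rho\quad(i\ne j),$$
$$|e^{\mathrm i\theta_i}-e^{\mathrm i\theta_j}|\ge\varepsilon:=\gamma/(2\rho)\quad(y_i\ne y_j).$$
In particular, $\varepsilon\le2$, $s\eta\ge1/t$, and $F(i,j)=O(s\eta)$ for $i<j$.

*Step 2: removing the order.* Divide the selected nodes into $m/5$ blocks of five quadruples. Put $U_r=t^{-2}I+\sum u_iu_i^{\mathsf T}$, summing over the first $r$ blocks. The vectors $u_i,v_i$ are bounded. Hence $\det U_0=t^{-16}$ and $\det U_{m/5}=O(m^8)$.

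For large $K_0$, some $r$ must satisfy $\det U_r\le2\det U_{r-1}$. The matrix determinant lemma then gives $u_i^{\mathsf T}U_{r-1}^{-1}u_i\le1$ for each $i$ in block $r$. By Cauchy–Schwarz, all $i,j$ in this block satisfy
$$F(i,j)^2\le v_j^{\mathsf T}U_{r-1}v_j=O(ms^2\eta^2).$$

Put $\zeta=\sqrt m\,\eta$. We claim that
$$s^2\varepsilon^5=O(\zeta). \tag{11}$$
We may assume $\zeta\le\kappa_0\varepsilon^5$ for a small constant $\kappa_0$, since otherwise (11) already holds.

*Step 3: symmetrising.* On $[-2R,2R]$, tanh is bi-Lipschitz. Using (10) as in Lemma 3 gives, within the block,
$$c_i+d_i=O(s\zeta),\qquad (o_i-o_j)\sin\theta_{ij}=O(s\zeta).$$
The symmetric weights $\widetilde W_{ij}=\tanh(\bar a_i+\bar a_j)+\mathrm i\tanh(c_i-c_j)$ therefore satisfy
$$\operatorname{Im}\big(\widetilde W_{ij}e^{-\mathrm i\theta_{ij}}\big)=O(s\zeta). \tag{12}$$

Two nodes $l,l'$ of a quadruple have angular distance at most $2\pi/3$, so $|\sin\theta_{ll'}|\ge\varepsilon/2$. Every node $i$ then has $|\sin\theta_{il}|\ge\varepsilon/4$ or $|\sin\theta_{il'}|\ge\varepsilon/4$. Hence all $o_i$ in the block agree within $O(s\zeta/\varepsilon)$, and $\widetilde W_{ij}-W_{ij}=O(s\zeta/\varepsilon)$ for $i\ne j$.

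For small $\kappa_0$, it follows that $|\widetilde W_{ij}|\ge s/(2R)$ and that the phase of $\widetilde W_{ij}$ is within $\varepsilon/20$ of $\theta_{ij}$.

*Step 4: applying Lemma 2.* Nodes with $\bar a_i<0$ have pairwise angular distances greater than $\pi/2-1/10>2\pi/5$. There are at most four of them, so some quadruple has all $\bar a_i\ge0$.

Within it, each $\widetilde W_{ij}$ with $i\neq j$ has nonnegative real part and a phase of absolute value at least $\varepsilon/2$. Thus $|c_i-c_j|\ge|h_{ij}|\ge\kappa_1s\varepsilon$ for a constant $\kappa_1>0$.

By (12), each triangle product has imaginary part $O(s^3\zeta)$. Lemma 1 gives $E_k=O(\zeta/\varepsilon^3)$ for all $k$. Lemma 2 gives $s^2\varepsilon^2=O(\max_k|E_k|)$. This proves (11).

Substituting the definitions of $\varepsilon$ and $\zeta$ yields
$$\gamma^5=O\!\left(\frac{\rho^4m^{3/2}}{s^2\sqrt t}\right).$$
Since $\rho\le1$ and $m=O(\log t)$, the upper bound follows. ∎

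### C.2 The Lower Bound in Theorem 3

*Step 1: the weights.* For $|k|\le1/2$, define
$$c(\theta)=\tfrac k2\sin2\theta-\tfrac23k^3\theta^3,\qquad g(\theta,\phi)=\tanh\big(c(\theta)-c(\phi)\big)\cot(\theta-\phi).$$
The function $g$ extends analytically across $\theta=\phi$. It is odd in $k$ and invariant under $(\theta,\phi)\mapsto(-\theta,-\phi)$. For $|\theta|,|\phi|\le\varepsilon$, with $\varepsilon$ at most a small constant, its expansions in the angles and in $k$ are
$$g=k-(k+k^3)(\theta^2+\phi^2)+O(|k|\varepsilon^4),\qquad g=\tfrac k2(\cos2\theta+\cos2\phi)+O(|k|^3).$$

Set $a(\theta)=\frac12\operatorname{artanh}g(\theta,\theta)$ and
$$\Delta=\operatorname{artanh}g(\theta,\phi)-a(\theta)-a(\phi).$$
The first expansion has no $\theta\phi$ term, so $\Delta$ vanishes to order four in the angles. The second shows that this analytic function is divisible by $k^3$. Hence $\Delta=O(|k|^3\varepsilon^4)$.

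Take $k=s/2$, $\theta_i=\varepsilon y_i/C$, $a_i=b_i=a(\theta_i)$ and $c_i=-d_i=c(\theta_i)$. All scores have absolute value at most $s$, and $\operatorname{Re}W_{ij}\ge s/4$. So the structure is $R$-regular at scale $s$.

If the real part of $W_{ij}$ were $g(\theta_i,\theta_j)$, its phase would be exactly $\theta_{ij}$. The real part differs from that value by $O(s^3\varepsilon^4)$, and the imaginary part is $O(s\varepsilon)$. Every phase error is therefore at most some $\eta=O(s^2\varepsilon^5)$.

*Step 2: the diffusion.* Start from the constant features $x_i(0)=1$, and put $z_i=e^{-\mathrm i\theta_i}x_i$. Then $\dot z=-(I-P')z$, where $P'_{ij}=|P_{ij}|e^{\mathrm i\varphi_{ij}}$ and $|\varphi_{ij}|\le\eta$.

The stochastic matrix $P_0=(|P_{ij}|)$ has off-diagonal entries comparable to $1/n$. Any two rows thus share mass at least a constant $\kappa_2>0$. Consequently, $e^{-t(I-P_0)}$ contracts $\max_{i,j}|z_i-z_j|$ by a factor $e^{-\kappa_2t}$. Since $\|(P'-P_0)z\|_\infty\le\eta$ at all times, Duhamel's formula gives
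$$\max_{i,j}|z_i(t)-z_j(t)|\le\varepsilon e^{-\kappa_2t}+O(\eta). \tag{13}$$

Let $\pi_i=q_i/\sum_jq_j$. Then
$$\langle\mathbf1,(I-P')\mathbf1\rangle_\pi=\sum_{i,j}\pi_i|P_{ij}|(1-\cos\varphi_{ij})\le\eta^2/2.$$
Jensen's inequality for the spectral measure gives $\langle\mathbf1,e^{-t(I-P')}\mathbf1\rangle_\pi\ge e^{-t\eta^2/2}$. Because $\|z(0)-\mathbf1\|_\infty\le\varepsilon$, the mean $\mu=\sum_i\pi_iz_i(t)$ satisfies $|\mu|\ge e^{-t\eta^2/2}-\varepsilon$.

Choose $\varepsilon=\kappa_3\min\{1,(s^4t)^{-1/10}\}$ with $\kappa_3$ small. Then $t\eta^2\le1$ and $|\mu|\ge1/2$. For $t\ge K$, the right side of (13) is at most $\varepsilon/(16C)$. Each $x_i(t)$ lies within that distance of $\mu e^{\mathrm i\theta_i}$. These points are at least $\varepsilon/(4C)$ apart for different classes, so $\Gamma_n(s,t)\ge\varepsilon/(8C)$. ∎
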